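# The Price of State-Invariant Control of Battery Energy Storage Systems under Nonconvex Regulation Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhao, Tang and Low showed that a battery selling primary frequency control should keep its state of charge (SoC) in a fixed range when failures are penalized in proportion to the energy shortage. We determine how much of this result survives without convexity, keeping their i.i.d. excursions and constant electricity price. The penalty may be any nondecreasing function of the shortage, provided that undelivered energy is charged at least its replacement price at the margin. If the battery is asked on average to absorb no more than it supplies, one fixed target SoC has at most twice the optimal discounted cost from every initial SoC, plus a term proportional to the value of the initial charge. With a flat fine added to each failure, no fixed range guarantees a smaller factor. For a constant power limit and zero electricity price, the optimal target for proportional penalties minimizes the discounted probability of a first failure within a tight factor $1+\eta^{-2}$, where $\eta$ is the efficiency. For a constant power limit we also bound the long-run cost and give a sizing rule.

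## Nomenclature

| Symbol | Meaning |
|---|---|
| $B$, $\eta$ | energy capacity and one-way efficiency |
| $c_e$, $\alpha$ | electricity price and discount factor |
| $I_n$ | length of the $n$th recharging interval |
| $x_n$, $y_n$ | stored energy at its beginning and end |
| $E_n$, $q_n$ | energy and direction of the $n$th excursion |
| $e_+$, $e_-$ | mean energy per stage to be absorbed and supplied |
| $\varphi_+$, $\varphi_-$ | over- and under-frequency penalty functions |
| $H$, $\bar H$ | discounted and long-run average cost |

## I. Introduction

Primary frequency control (PFC) corrects power imbalances within seconds. A battery energy storage system (BESS) is fast enough for this service, but it fails whenever it becomes full or empty during a frequency excursion. Its owner must therefore use the quiet periods between excursions to reposition the SoC.

Zhang, Zhao, Tang and Low [1] solved this problem for penalties proportional to the energy shortage. Their optimal policy is *state-invariant*: one SoC range, computed offline, is optimal from every state. The range becomes a single target when the battery is lossless or electricity is free. They also showed that the optimal cost is convex in the capacity. Both arguments use the convexity of the penalty.

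Many relevant objectives are not convex. In European markets a failure can lead to exclusion, and Engels et al. [2] accordingly constrain the probability of incurring any penalty. The simulations of [1] also compare policies by failure probability. Flat fines and tiered penalties are further examples. We ask how much state-invariance can cost under such objectives.

Earlier guarantees for threshold control of storage assume linear costs [3], or linear penalties with convex aging [4]. Su and El Gamal [5] minimize loss-of-load probability, but failures in their model occur on one side only, so it is optimal to keep the store full. The controller of [2] is tuned numerically. In inventory theory, order-up-to policies are optimal under random capacity with linear costs [6].

The closest idea to ours is the dual balancing of Levi et al. [7], [8], who obtain a factor of two by equating an increasing and a decreasing cost. They treat linear holding and backlog costs and recompute the balance from the current inventory in each period. We use balancing to select one fixed target for arbitrary monotone costs. We know of no earlier distribution-free guarantee in this setting. Our contributions, under the assumptions of Section II, are as follows.

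- If $e_+\le e_-$, one target has at most twice the optimal discounted cost from every initial state, plus a term proportional to the value of the initial charge. The power limits may depend on the SoC. For every $\alpha$ and $\eta$, no range guarantees a smaller factor.
- For $c_e=0$ and a constant power limit, the target of [1] is within $1+\eta^{-2}$ of optimal for the discounted probability of a first failure. This constant is also tight.
- For a constant power limit, excursions in both directions and $e_+\le e_-$, the worst-case long-run ratio of the best single target is exactly two. The battery can be sized within the same factor by two scalar minimizations. For $c_e=0$, the worst-case ratio for targets or ranges lies between $3/2$ and $7/4$. We do not close this last gap.

Sections II and III give the model and the problem. Sections IV and V treat control and planning. Section VI constructs the lower bounds, and Section VII concludes.

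## II. System Model

We use the model of [1] with more general penalties and power limits. We work with stored energy, which is $B$ times the SoC.

### A. System Timeline

Stage $n=0,1,\dots$ consists of a recharging interval of length $I_n>0$ followed by an excursion. The excursion asks the BESS to absorb ($q_n=1$) or supply ($q_n=-1$) the energy $E_n\ge0$. The sequences $(I_n)$ and $(E_n,q_n)$ are i.i.d. and independent of each other, and $E_n$ has a density and a finite mean.

Put $e_\pm=\mathbb E[E_n;\,q_n=\pm1]$. Excursions are *symmetric* if $q_n$ is a fair sign independent of $E_n$. With efficiency $\eta\in(0,1]$, the requested change of stored energy is $\xi_n=\eta E_n$ if $q_n=1$, and $\xi_n=-E_n/\eta$ otherwise.

### B. BESS Operation

During a recharging interval the stored energy $x\in[0,B]$ obeys $-P_-(x)\le\dot x\le P_+(x)$, where $P_\pm\ge0$ are Lipschitz. A *constant power limit* means $P_\pm\equiv P>0$, as in [1]. The levels reachable from $x$ in time $I$ form an interval $[m(x,I),M(x,I)]$ containing $x$. Its endpoints are continuous and nondecreasing in $x$.

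Electricity is traded at price $c_e\ge0$. Put $c_b=c_e/\eta$ and $\kappa=(1/\eta-\eta)c_e$. Moving monotonically from $x_n$ to $y_n$ costs
$$c_b(y_n-x_n)+\kappa S_n,\qquad S_n=(x_n-y_n)^+, \tag{1}$$
and no other path is cheaper.

During an excursion the BESS follows the request until it is full or empty. Writing $[\cdot]_0^B$ for projection onto $[0,B]$,
$$x_{n+1}=[y_n+\xi_n]_0^B=y_n+\xi_n-O_n+U_n, \tag{2}$$
where $O_n=(y_n+\xi_n-B)^+$ and $U_n=(-y_n-\xi_n)^+$. A *failure* occurs if $O_n+U_n>0$. The penalty is
$$\varphi_+(O_n/\eta)+\varphi_-(\eta U_n). \tag{3}$$

Throughout, $\varphi_\pm(0)=0$, $\mathbb E\varphi_\pm(E_n)<\infty$, and
$$\varphi_+(z)\quad\text{and}\quad\varphi_-(z)-c_ez/\eta^2\quad\text{are nondecreasing.} \tag{4}$$
Here $c_e/\eta^2$ is the price of replacing one delivered unit. The *proportional* penalty of [1] is $\varphi_\pm(z)=c_pz$. When $c_p\ge c_e/\eta^2$, condition (4) allows any nondecreasing surcharge on top of it.

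## III. Problem Formulation

A controller chooses $y_n\in[m(x_n,I_n),M(x_n,I_n)]$ without knowledge of $\xi_n$ or of later stages. It may use the whole past, randomize, and know $I_n$ in advance. The comparison controllers in our examples only choose a target from $x_n$, so all results also hold for the controller class of [1].

The stage cost is the sum of (1) and (3). Let $H(x)$ be its expected discounted sum from $x_0=x$, with $\alpha\in(0,1)$, and let $H^*(x)$ be the infimum over controllers. Let $\bar H$ be the limit superior of the expected average stage cost, and let $\bar H^*$ be its infimum over controllers and initial states.

The *range* $[\pi_l,\pi_h]$ charges at full rate toward $\pi_l$ from below, discharges at full rate toward $\pi_h$ from above, and otherwise idles. The *target* $\pi$ is the range $[\pi,\pi]$, and its costs are $H^\pi$ and $\bar H^\pi$. Define the random maps
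$$L(y)=m([y+\xi]_0^B,I),\qquad R(y)=M([y+\xi]_0^B,I).$$
With $(\xi,I)=(\xi_n,I_{n+1})$, every controller has $L(y_n)\le y_{n+1}\le R(y_n)$. Under target $\pi$, the successor $y'$ of $y$ is the median of $L(y)$, $\pi$ and $R(y)$. Hence
$$\max(y',\pi)=\max(L(y),\pi),\qquad \min(y',\pi)=\min(R(y),\pi). \tag{5}$$

We now separate the cost of being too full from the cost of being too empty. With $O$ and $U$ evaluated at $y$, put
$$f(y)=(1-\alpha)c_by+\mathbb E[\varphi_+(O/\eta)+\alpha c_bO],\qquad g(y)=\mathbb E[\varphi_-(\eta U)-\alpha c_bU],$$
$$C_0=-c_b\mathbb E\xi,\qquad \Delta=\kappa\mathbb E\xi^+-C_0=c_e\left[(2-\eta^2)e_+-e_-/\eta^2\right].$$
Note that $\Delta\le0$ if $e_+\le e_-$ or $c_e=0$. For long-run costs we set $\alpha=1$ in $f$ and $g$.

**Lemma 1.** *The functions $f,g$ are continuous and nonnegative, $f$ is nondecreasing, and $g$ is nonincreasing. Every controller satisfies*
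$$H(x)+c_bx=\frac{\alpha C_0}{1-\alpha}+\mathbb E\sum_{n\ge0}\alpha^n\,[f(y_n)+g(y_n)+\kappa S_n], \tag{6}$$
$$\bar H=C_0+\limsup_N\frac1N\,\mathbb E\sum_{n<N}[f(y_n)+g(y_n)+\kappa S_n]. \tag{7}$$
*Under a target, $\mathbb E\sum\alpha^nS_n\le x+\alpha\mathbb E\xi^+/(1-\alpha)$, and the long-run average of $\mathbb ES_n$ is at most $\mathbb E\xi^+$.*

*Proof.* Sign and monotonicity follow from (4). Continuity follows from dominated convergence, since $\varphi_\pm$ have countably many discontinuities and $\xi$ has a density. By (2),
$$\sum\alpha^n(y_n-x_n)=-x+\sum\alpha^n[(1-\alpha)y_n-\alpha(\xi_n-O_n+U_n)].$$
This gives (6), and the undiscounted finite sum gives (7). Under target $\pi$,
$$S_n=(x_n-\pi)^+-(y_n-\pi)^+,\qquad (x_{n+1}-\pi)^+\le(y_n-\pi)^++\xi_n^+.$$
Summing these relations proves the last claim. ∎

## IV. State-Invariant BESS Control

### A. Discounted Cost

Without convexity, $f+g$ can have several local minima, and the best direction of travel can change repeatedly with the SoC. The next two theorems give the cost of ignoring this.

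**Theorem 1.** *There is a target $\pi$ such that, for every $x\in[0,B]$,*
$$H^\pi(x)\le 2H^*(x)+\left(\frac2\eta-\eta\right)c_ex+\frac{\alpha\Delta}{1-\alpha}.$$
*In particular, the last term can be dropped if $e_+\le e_-$, and $H^\pi\le2H^*$ if $c_e=0$.*

Additive terms are needed because selling the initial charge, or a surplus of absorbed energy, can make $H^*$ negative.

**Theorem 2.** *Fix $\alpha$, $\eta$, $c_e$, a rate $c_p\ge c_e/\eta^2$, and $\gamma\in[1,2)$. There is an instance with a constant power limit, symmetric excursions and $\varphi_\pm(z)=c_pz+K\mathbf 1_{z>0}$ in which every range has an initial state $x$ with $H^*(x)>0$ and*
$$H(x)>\gamma H^*(x)+(2/\eta-\eta)c_ex .$$

Theorem 2 is proved in Section VI. For Theorem 1, we replace the Bellman equation by one in which the two risks are combined by a maximum. For continuous $\Psi$ on $[0,B]$, let
$$\Psi^\uparrow(y)=\min_{[y,B]}\Psi,\qquad \Psi^\downarrow(y)=\min_{[0,y]}\Psi,$$
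and consider
$$\Psi(y)=\max\left\{f(y)+\alpha\mathbb E\Psi^\uparrow(L(y)),\ \ g(y)+\alpha\mathbb E\Psi^\downarrow(R(y))\right\}. \tag{8}$$
The first entry is nondecreasing and the second is nonincreasing. A solution is therefore quasi-convex, whatever the penalties are. Write $V(x)=\mathbb E\sum\alpha^n(f+g)(y_n)$.

**Proposition 1.** *Equation (8) has a unique continuous solution. If $\pi$ minimizes it, then $V^\pi(x)\le2V(x)$ for every controller and every $x$.*

The proof is in Appendix A. It shows that $\Psi$ bounds the cost of any controller from below, and bounds each of the two costs of the target from above.

*Proof of Theorem 1.* Take $\pi$ from Proposition 1, and take any controller, with costs $H$ and $V$. Lemma 1 gives
$$H^\pi(x)+c_bx\le\frac{\alpha(C_0+\kappa\mathbb E\xi^+)}{1-\alpha}+\kappa x+2V(x),$$
$$V(x)\le H(x)+c_bx-\frac{\alpha C_0}{1-\alpha}.$$
Hence $H^\pi(x)\le2H(x)+(c_b+\kappa)x+\alpha\Delta/(1-\alpha)$. Take the infimum over controllers. ∎

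*Remark 1.* The target is computed offline by iterating the contraction (8). Proposition 1 uses the dynamics only through the fact that $L\le R$ are continuous and nondecreasing. It therefore also applies to nonlinear storage dynamics that preserve the order of states.

### B. Probability of a Failure

Let $\tau\in\{0,1,\dots,\infty\}$ be the stage of the first failure. If the contract ends after each stage with probability $1-\alpha$, then $\mathbb E\alpha^\tau$ is the probability of at least one failure during the contract. For this objective, the target of [1] is already nearly optimal.

**Theorem 3.** *Let $c_e=0$ and let the power limit be constant. Let $\pi$ be a target that is optimal from every initial state for a proportional penalty with $c_p>0$. Then, from every initial state, its value of $\mathbb E\alpha^\tau$ is at most $1+\eta^{-2}$ times that of any controller. For every $\alpha$ and $\eta$, this constant is the best possible.*

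The reason is that the first-order condition for $\pi$ balances the two kinds of first failure. Appendix B proves the bound, and Section VI proves tightness.

### C. Long-Run Cost

Theorem 2 uses the requirement that one range serve every initial state. A loss remains in the long run, where the initial state is forgotten.

**Theorem 4.** *Let the power limit be constant and let both excursion directions have positive probability. The following statements hold from every initial state.*

*(a) Some target satisfies $\bar H^\pi\le2\bar H^*+\Delta$.*

*(b) Let $\eta<1$, $c_e>0$, $c_p\ge c_e/\eta^2$ and $\gamma<1+\eta^2$. There is a symmetric instance with proportional penalties in which every target has $\bar H^\pi>\gamma\bar H^*$, with $\bar H^*>0$. Thus the factor in (a) cannot be lowered uniformly in $\eta$.*

*(c) If $c_e=0$, some target satisfies $\bar H^\pi\le\frac74\bar H^*$.*

*(d) For every $\gamma<3/2$, there is a symmetric instance with $c_e=0$, $\eta=1$ and $\varphi_\pm(z)=\mathbf 1_{z>0}$ in which every range has $\bar H>\gamma\bar H^*$, with $\bar H^*>0$.*

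Part (a) is proved in Section V, part (c) in Appendix D, and parts (b) and (d) in Section VI.

## V. BESS Planning

We keep the assumptions of Theorem 4 and add a capital cost $\lambda B$ per stage, with $\lambda>0$. The marginal sizing condition of [1] no longer suffices, since a locally optimal capacity can be arbitrarily bad (Section VI-D). Instead, we size the space below the target and the space above it separately.

Let $\Lambda_-(a)$ be the long-run average of $g$ for a battery of capacity $a$ that always recharges toward full. Let $\Lambda_+(b)$ be the long-run average of $f$ for a battery of capacity $b$ that always discharges toward empty. Neither quantity involves optimization. The underlying chains are finite versions of the shortfall process of capacitated inventory theory [9].

**Theorem 5.** *Let $a^*\ge0$ minimize $\lambda a+\Lambda_-(a)$ and let $b^*\ge0$ minimize $\lambda b+\Lambda_+(b)$. The battery with capacity $a^*+b^*$ and target $a^*$ has capital plus operating cost at most*
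$$\inf_{B\ge0}\,\{\lambda B+2\bar H^*(B)\}+\Delta .$$

The proof rests on the following proposition, proved in Appendix C.

**Proposition 2.** *The functions $\Lambda_\pm$ are continuous and do not depend on the initial state. With capacity $a+b$, target $a$ has long-run average of $f+g$ at most $\Lambda_-(a)+\Lambda_+(b)$. Moreover, every $B$ has a split $B=a+b$ with*
$$\max\{\Lambda_-(a),\Lambda_+(b)\}\le\bar H^*(B)-C_0. \tag{9}$$

*Proof of Theorems 4(a) and 5.* By Lemma 1 and Proposition 2, capacity $a+b$ with target $a$ has operating cost at most
$$C_0+\kappa\mathbb E\xi^++\Lambda_-(a)+\Lambda_+(b). \tag{10}$$
For the split in (9), this is at most $2\bar H^*(B)+\Delta$, which proves Theorem 4(a). The minimizers $a^*,b^*$ exist because $\Lambda_\pm$ are continuous and nonnegative. Together they minimize the sum of (10) and $\lambda(a+b)$, which proves Theorem 5. ∎

## VI. Worst-Case Examples

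Three of the lower bounds use one family of instances. In it, a rare large excursion causes a failure in either direction when the SoC is intermediate, but in only one direction when the SoC is low or high.

Let $B=1$ and fix an integer $N\ge1$. Put
$$w=1-\eta^2,\qquad \varepsilon=\frac{\eta^2}{30N},\qquad 0<\sigma\le\eta^2\varepsilon .$$
Let $PI_n$ be uniform on $[4\varepsilon,5\varepsilon]$. With probability $r$ an excursion is *large*, and $E_n/\eta$ is uniform on $[1-3\varepsilon,1-2\varepsilon]$. Otherwise $E_n/\eta$ is uniform on $[0,\sigma]$, so that $|\xi_n|\le\sigma$. Independently, $q_n=1$ with probability $p$.

Three facts follow directly from (2).

1. A large upward excursion fails if $y>w+3\varepsilon$, and a large downward excursion fails if $y<1-3\varepsilon$. Both fail in $Z=(w+3\varepsilon,1-3\varepsilon)$.
2. At $y_L=w+\eta^2\varepsilon$ only large downward excursions fail. At $y_R=1-\varepsilon$ only large upward excursions fail.
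3. Targets $y_L$ and $y_R$ keep every $y_n$ in $[\sigma,1-\sigma]$, where small excursions cannot fail.

### A. Proof of Theorem 2

Take $\sigma=\eta^2\varepsilon/(2N)$ and $p=1/2$. Put
$$x_L=w+4\varepsilon,\qquad x_R=1-4\varepsilon,\qquad x_M=1-\eta^2/2 .$$

From $x_R$, target $y_R$ holds $y_n=y_R$ up to the first large excursion. By facts 2 and 3, its failure probability at stage $n$ is at most $pr+nr^2$. Its expected discounted number of failures is therefore at most
$$\frac{pr}{1-\alpha}+\frac{\alpha r^2}{(1-\alpha)^2}. \tag{11}$$
The same bound holds for target $y_L$ from $x_L$, because $p=1/2$.

Every range has $\pi_l\le x_M$ or $\pi_h\ge x_M$. In the first case, start at $x_R$ and consider a stage $n<N$ with no earlier large excursion. The stored energy has stayed at or above $x_R-6N\varepsilon>x_M$, so the range has never charged. Hence $y_n\le x_R+N\sigma<1-3\varepsilon$, and $y_n\in Z$.

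In the second case, start at $x_L$. On the same event, the stored energy has stayed at or below $x_L+6N\varepsilon<x_M$. The range has never discharged, so $y_n\ge x_L-N\sigma$ and again $y_n\in Z$.

In both cases, the first large excursion alone contributes at least
$$r\sum_{n<N}\alpha^n(1-r)^n \tag{12}$$
to the expected discounted number of failures. As $r\to0$, the ratio of (12) to (11) tends to $2(1-\alpha^N)$. Choose $N$ and then $r$ so that this ratio exceeds $\gamma$.

All costs other than the fines are bounded uniformly over controllers, independently of $K$. By fact 1, every controller fails with probability at least $r/2$ in each stage. Taking $K$ large proves the theorem. ∎

### B. Tightness in Theorem 3

Use the same instance with $\eta^2/(1+\eta^2)<p<1$, and let $\pi$ be an optimal target for the proportional penalty. Let $u(\pi)$ and $v(\pi)$ be the discounted probabilities, from $y_0=\pi$, that the first failure is upward and downward, respectively. Appendix B shows that $u(\pi)\le\eta^2v(\pi)$ whenever $\pi>0$.

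Suppose $\pi>x_M$. The target holds $y_n=\pi$ up to the first large excursion. If that excursion is upward, the first failure is upward and occurs no later. Also, only large excursions can fail downward. Therefore
$$u(\pi)\ge\frac{pr}{1-\alpha(1-r)},\qquad v(\pi)\le\frac{(1-p)r}{1-\alpha}.$$
For small $r$ this contradicts $u(\pi)\le\eta^2v(\pi)$.

Thus $\pi\le x_M$, and from $x_R$ its value of $\mathbb E\alpha^\tau$ is at least (12). Target $y_R$ achieves at most (11). Let $r\to0$, then $N\to\infty$, and then $p\downarrow\eta^2/(1+\eta^2)$. The ratio of these bounds tends to $1+\eta^{-2}$. ∎

### C. Long-Run Lower Bounds

*Proof of Theorem 4(d).* Use the family with $\eta=1$, $p=1/2$ and $\sigma=\varepsilon$. Consider the controller that moves toward the nearer of $\varepsilon$ and $1-\varepsilon$. It reaches one of them almost surely, since a long enough run of small excursions takes it there. Every later excursion ends within $\varepsilon$ of one of these two points, so $y_n$ stays in $\{\varepsilon,1-\varepsilon\}$. Its cost is $r/2$, and fact 1 gives $\bar H^*=r/2$.

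Now take a range. By symmetry assume $\pi_l\le1/2$. Fix $n\ge N$ and $0\le k<N$. With probability $(r/2)(1-r)^k$, the last large excursion before stage $n$ was upward and was followed by $k$ small ones.

That excursion left at least $1-3\varepsilon$ in the battery. The stored energy has since stayed above $1/2$, so the range has not charged. Consequently
$$\tfrac12<y_n\le1+\xi_{n-1}+\dots+\xi_{n-j}\qquad\text{for all }0\le j\le k .$$

Let $\beta_k$ be the probability that a random walk from zero, with steps uniform on $[-1,1]$, stays at or above $-3$ for $k$ steps. It does not depend on $N$ or $r$, and $\beta_k\to0$. We obtain
$$\Pr\{y_n\in Z\}\ge\frac12\sum_{k<N}r(1-r)^k(1-\beta_k).$$
The right side tends to $1/2$ as $N\to\infty$ and then $r\to0$. By fact 1, stage $n$ fails with probability at least $(r/2)(1+\Pr\{y_n\in Z\})$. ∎

*Proof of Theorem 4(b).* Take symmetric excursions with $E_n$ uniform on $[0,1]$, a large capacity $B$, and $PI_n\ge B$. Then $C_0=c_e(\eta^{-2}-1)/4>0$ and $\kappa\mathbb E\xi^+=\eta^2C_0$.

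A target has $y_n=\pi$ and $S_{n+1}+O_n=\xi_n^+$. Since $f(\pi)\ge c_b\mathbb EO\ge\kappa\mathbb EO$, equation (7) gives $\bar H^\pi\ge(1+\eta^2)C_0$.

The range $[1/\eta,B-1]$ never fails. Let $\ell$ be its width and put $z_n=y_n-1/\eta$. Then
$$z_{n+1}^2\le(z_n+\xi_n)^2-2\ell S_{n+1}.$$
Since $z_n\ge0$ and $\mathbb E\xi<0$, the average of $\mathbb ES_n$ is at most $\mathbb E\xi^2/(2\ell)$. Hence $C_0\le\bar H^*\le C_0+\kappa\mathbb E\xi^2/(2\ell)$. Let $B\to\infty$. ∎

### D. A Bad Locally Optimal Capacity

Let $\eta=1$, $c_e=0$, $\lambda=1$, $PI_n\ge22$ and $\varphi_\pm(z)=K\mathbf 1_{z>0}$. Take symmetric excursions with $E_n$ uniform on $[1,2]\cup[10,11]$. For $B\le22$ every level is reachable in every interval, so
$$\bar H^*(B)=\frac K2\min_{0\le y\le B}\left(\Pr\{E_n>y\}+\Pr\{E_n>B-y\}\right).$$
This equals $K/2+K(4-B)/4$ on $[3,4]$, equals $K/2$ on $[4,10]$, and vanishes at $B=22$. For $K>4$, the total cost has a strict local minimum of $4+K/2$ at $B=4$. Capacity $22$ costs only $22$, so the ratio is unbounded in $K$.

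## VII. Conclusions

For penalties satisfying (4), the state-invariance theorem of [1] survives as a factor-two guarantee, with the additive terms of Theorem 1. No fixed range improves this factor. For a constant power limit, the same factor holds for long-run cost and for planning, and it is tight for single targets. When in addition $c_e=0$, the long-run price of state-invariance lies between $3/2$ and $7/4$. Its exact value remains open.

## Appendix A: Proof of Proposition 1

The maps $\Psi\mapsto\Psi^\uparrow$ and $\Psi\mapsto\Psi^\downarrow$ preserve continuity and nonnegativity, and are nonexpansive in the supremum norm. The right side of (8) is therefore an $\alpha$-contraction on $C[0,B]$, with a unique fixed point $\Psi\ge0$.

By quasi-convexity, $\Psi$ is nonincreasing on $[0,\pi]$ and nondecreasing on $[\pi,B]$. Thus
$$\Psi^\uparrow(y)=\Psi(\max(y,\pi)),\qquad \Psi^\downarrow(y)=\Psi(\min(y,\pi)). \tag{13}$$

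*Lower bound.* For any controller, $\Psi(y_{n+1})$ is at least both $\Psi^\uparrow(L(y_n))$ and $\Psi^\downarrow(R(y_n))$. Let $\mathcal F_n$ be the history through the choice of $y_n$. By (8) and $f,g\ge0$,
$$\Psi(y_n)\le(f+g)(y_n)+\alpha\mathbb E[\Psi(y_{n+1})\mid\mathcal F_n].$$
Iteration gives $V(x)\ge\mathbb E\Psi(y_0)$. The first level $y_0^\pi$ chosen by the target minimizes $\Psi$ over the reachable interval. Hence $V(x)\ge\mathbb E\Psi(y_0^\pi)$.

*Upper bound.* The first entry of the maximum in (8) is nondecreasing and at most $\Psi$, so it is at most $\Psi^\uparrow$. Under the target, (5) and (13) give $\Psi^\uparrow(y')=\Psi^\uparrow(L(y))$. Therefore
$$f(y)+\alpha\mathbb E\Psi^\uparrow(y')\le\Psi^\uparrow(y).$$
Iteration bounds the expected discounted sum of $f$ by $\mathbb E\Psi^\uparrow(y_0^\pi)$. The same argument bounds that of $g$ by $\mathbb E\Psi^\downarrow(y_0^\pi)$. Since $\Psi^\uparrow,\Psi^\downarrow\le\Psi$,
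$$V^\pi(x)\le2\,\mathbb E\Psi(y_0^\pi)\le2V(x).\qquad ∎$$

## Appendix B: Proof of the Bound in Theorem 3

Scale so that $c_p=1$. An optimal target exists, as in [1]. Indeed, the Bellman operator
$$W\mapsto\mathbb E\Big[O/\eta+\eta U+\alpha\min_{[L(y),R(y)]}W\Big]$$
preserves convex functions with slopes in $[-\eta,1/\eta]$, and a minimizer of its fixed point is an optimal target.

Let $\pi$ be any optimal target. Write $A$ for the event that the current excursion does not fail, and put $F(y)=\Pr\{y+\xi>B\}$ and $G(y)=\Pr\{y+\xi<0\}$. The discounted probabilities of an upward and a downward first failure, from $y_0=y$, solve
$$u=F+\alpha\mathbb E[u(y');A],\qquad v=G+\alpha\mathbb E[v(y');A]. \tag{14}$$
As $y+\xi$ passes from below $0$ through $[0,B]$ to above $B$, the integrand for $u$ takes the values $0$, $\alpha u(y')\in[0,1]$, and $1$. Iteration from zero therefore shows that $u$ is nondecreasing. Likewise, $v$ is nonincreasing.

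*First-order condition.* Let $W(y)$ be the proportional cost of target $\pi$ from $y_0=y$, so that $W=\mathbb E[O/\eta+\eta U+\alpha W(y')]$. The map $y\mapsto y'$ is piecewise linear, with slope one on $A\cap\{y'\ne\pi\}$ and slope zero otherwise.

Since $\xi$ has a density, the iterates of this equation from zero are continuously differentiable. Their derivatives converge uniformly, by contraction, and in the limit
$$W'=F/\eta-\eta G+\alpha\mathbb E[W'(y');A,\ y'\ne\pi]. \tag{15}$$
Starting from $x_0=\pi$, using target $\pi\pm t$ in the first interval only cannot lower the cost. Letting $t\downarrow0$ gives $W'(\pi)\ge0$ if $\pi<B$, and $W'(\pi)\le0$ if $\pi>0$.

*Balance.* Put $D=u/\eta-\eta v$. Subtracting (15) from the equation for $D$ given by (14) shows that $D-W'=D(\pi)k$, where $k$ is the unique bounded solution of
$$k=\alpha\Pr\{A,\ y'=\pi\}+\alpha\mathbb E[k(y');A,\ y'\ne\pi].$$
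Since $0\le k\le\alpha<1$, the numbers $D(\pi)$ and $W'(\pi)=(1-k(\pi))D(\pi)$ have the same sign. In particular, $u(\pi)\le\eta^2v(\pi)$ if $\pi>0$.

As $D$ is nondecreasing, $\Phi=\max(u/\eta,\eta v)$ is nonincreasing on $[0,\pi]$ and nondecreasing on $[\pi,B]$. The target thus minimizes $\Phi$ over every reachable interval, and (14) yields
$$\Phi(y)\le\frac{F(y)+G(y)}{\eta}+\alpha\mathbb E\Big[\min_{[L(y),R(y)]}\Phi;\ A\Big].$$
Iterating this inequality along any controller until its first failure gives
$$\mathbb E\alpha^\tau\ge\eta\,\mathbb E\Phi(y_0)\ge\eta\,\mathbb E\Phi(y_0^\pi).$$
The target achieves $\mathbb E(u+v)(y_0^\pi)\le(\eta+1/\eta)\,\mathbb E\Phi(y_0^\pi)$. ∎

## Appendix C: Proof of Proposition 2

Choose $\delta>0$ such that $\xi\le-\delta$ and $\xi\ge\delta$ both have positive probability. Write $f_b$ for $f$ at capacity $b$. The chain defining $\Lambda_+(b)$ is
$$z'=([z+\xi]_0^b-PI)^+ .$$
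It preserves order, and any $\lceil b/\delta\rceil$ consecutive steps with $\xi\le-\delta$ send it to zero. Copies driven by the same inputs therefore merge at a geometric rate, uniformly for bounded $b$.

It follows that $\mathbb E_zf_b(z_n)$ converges to a limit $\Lambda_+(b)$ independent of $z$, locally uniformly in $b$. Each $\mathbb E_0f_b(z_n)$ is continuous in $b$, so $\Lambda_+$ is continuous. The function
$$h(z)=\sum_{n\ge0}\left[\mathbb E_zf_b(z_n)-\mathbb E_0f_b(z_n)\right]$$
is bounded and nondecreasing. It satisfies $h(0)=0$ and $f_b(z)+\mathbb Eh(z')-h(z)=\Lambda_+(b)$.

For capacity $a+b$, put $h_+(y)=h((y-a)^+)$. If $y=a+z\ge a$, then $f(y)=f_b(z)$ and $(L(y)-a)^+=z'$. Using monotonicity for $y<a$, we get
$$f(y)+\mathbb Eh_+(L(y))-h_+(y)\le\Lambda_+(b),\quad\text{with equality for }y\ge a. \tag{16}$$
The mirror construction proves the claims for $\Lambda_-$. It gives a bounded nonincreasing $h_-\ge0$ that vanishes on $[a,a+b]$ and satisfies
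$$g(y)+\mathbb Eh_-(R(y))-h_-(y)\le\Lambda_-(a),\quad\text{with equality for }y\le a. \tag{17}$$

Under target $a$, (5) lets us replace $L(y)$ and $R(y)$ by $y'$. Adding (16) and (17) and telescoping proves the upper bound.

For an arbitrary controller, put $\Theta=h_++h_-$. Then $\Theta(y_{n+1})$ is at least both $h_+(L(y_n))$ and $h_-(R(y_n))$. By the equality cases above,
$$(f+g)(y_n)+\mathbb E[\Theta(y_{n+1})\mid\mathcal F_n]-\Theta(y_n)$$
is at least $\Lambda_+(b)$ if $y_n\ge a$, and at least $\Lambda_-(a)$ if $y_n\le a$. Telescoping and (7) give
$$\bar H^*(B)-C_0\ge\min\{\Lambda_-(a),\Lambda_+(B-a)\}.$$
For $a=0$ the same argument gives the bound $\Lambda_+(B)$, and for $a=B$ it gives $\Lambda_-(B)$.

If $\Lambda_-(0)\le\Lambda_+(B)$, take $a=0$. If $\Lambda_+(0)\le\Lambda_-(B)$, take $a=B$. Otherwise continuity provides an $a$ with $\Lambda_-(a)=\Lambda_+(B-a)$. In each case (9) holds. ∎

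## Appendix D: Proof of Theorem 4(c)

We compare an arbitrary controller with a pair of targets placed at quantiles of its long-run distribution.

*Step 1: Long-run distributions.* We use the theorem of Dubins and Freedman [10]. It states that i.i.d. continuous nondecreasing maps of a compact interval have a unique invariant law if the following holds for some point $\pi$ and some $k$: the $k$-fold composition has positive probability of being everywhere at most $\pi$, and positive probability of being everywhere at least $\pi$.

For target $\pi$, runs of $\xi\le-\delta$ and of $\xi\ge\delta$ verify this condition. Call the invariant law $\mu_\pi$. The transition is jointly continuous in $(y,\pi)$, so uniqueness implies that $\mu_\pi$ is weakly continuous in $\pi$ and that $\bar H^\pi=\mu_\pi(f+g)$ from every initial state.

Fix any controller, and let $\rho$ be a weak limit point of the averaged laws of $y_0,\dots,y_{N-1}$. Then $\rho(f+g)\le\bar H$. For continuous nondecreasing $\psi$, the inequality $y_{n+1}\ge L(y_n)$ gives
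$$\rho(\psi)\ge\int\mathbb E\psi(L(y))\,\rho(dy). \tag{18}$$
By monotone limits, this also holds for $\psi=\mathbf 1_{[s,B]}$.

*Step 2: A maximum principle.* Let $\mu$ be a mixture of laws $\mu_\pi$ with $\pi\le t$, and let $c>0$. We claim that if $\mu[s,B]\le c\rho[s,B]$ for all $s\le t$, then the same holds for all $s$.

Put $d(s)=\mu[s,B]-c\rho[s,B]$ and $d(\infty)=0$. For $s>t$, write the random set $\{y:L(y)\ge s\}$ as $[s',B]$, with $s'=\infty$ if it is empty. Invariance and (5) give $\mu[s,B]=\mathbb E\mu[s',B]$. Together with (18), this yields $d(s)\le\mathbb Ed(s')$.

If $\xi\le-\delta$, then $s'\ge s+\delta$. Independent iterations of $s\mapsto s'$ therefore leave $(t,B]$ almost surely, at a point where $d\le0$. Since $d$ is bounded, the claim follows. The mirror statement holds for lower tails.

For $p\in[0,1]$, let
$$Q(p)=\{\pi:\rho[0,\pi]\ge p,\ \rho[\pi,B]\ge1-p\}.$$
For $\pi\in Q(p)$, the claim with $t=\pi$ and its mirror give, for all $s$,
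$$(1-p)\,\mu_\pi[s,B]\le\rho[s,B],\qquad p\,\mu_\pi[0,s]\le\rho[0,s]. \tag{19}$$

*Step 3: A pair of targets.* Let $\Gamma$ be the set of triples $(p,\pi,\pi')$ with $0\le p\le4/7$, $\pi\in Q(p)$ and $\pi'\in Q(p+3/7)$. These conditions force $\pi\le\pi'$. The set $\Gamma$ is compact and its fibre over each $p$ is a nonempty rectangle, so it is connected.

Put $\mu=(\mu_\pi+\mu_{\pi'})/2$, and define the closed subsets
$$\Gamma_f=\{\mu(f)\le\tfrac74\rho(f)\},\qquad \Gamma_g=\{\mu(g)\le\tfrac74\rho(g)\}.$$
Integrating (19) over level sets shows that $\Gamma_f$ contains the triples with $p=0$, and $\Gamma_g$ contains those with $p=4/7$.

Suppose some triple lies in neither set. Integration over level sets and Step 2 then give $s_1\le\pi'$ and $s_2\ge\pi$ with
$$\mu[s_1,B]>\tfrac74A_1,\qquad \mu[0,s_2]>\tfrac74A_2, \tag{20}$$
where $A_1=\rho[s_1,B]\ge4/7-p$ and $A_2=\rho[0,s_2]\ge p$.

If $s_2<s_1$, the two intervals are disjoint. Adding the inequalities in (20) gives $1>1$.

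If $s_1\le s_2$, then $A_1+A_2\ge1$. By (20) each $A_i$ is below $4/7$, so each lies in $(3/7,4/7)$. By (19),
$$\mu[s_1,B]\le\frac12\left(\frac{A_1}{1-p}+1\right),\qquad \mu[0,s_2]\le\frac12\left(1+\frac{A_2}{p+3/7}\right).$$
Combining these with (20),
$$1-p<\frac{2A_1}{7A_1-2},\qquad p+\frac37<\frac{2A_2}{7A_2-2}.$$
On $[3/7,4/7]$ the convex function $2A/(7A-2)$ is at most its chord $12/7-2A$. Adding the last two inequalities gives
$$\frac{10}7<\frac{24}7-2(A_1+A_2)\le\frac{10}7,$$
which is again impossible.

Thus the nonempty closed sets $\Gamma_f$ and $\Gamma_g$ cover the connected set $\Gamma$, and they must intersect. At a common point,
$$\tfrac12(\bar H^\pi+\bar H^{\pi'})\le\tfrac74\rho(f+g)\le\tfrac74\bar H .$$
The controller was arbitrary. A minimizer of the continuous function $\pi\mapsto\bar H^\pi$ therefore has cost at most $\frac74\bar H^*$. ∎
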